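\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cP{\mathcal{P}}
\def\cB{\mathcal{B}}
\def\1{\mathbf{1}}
\let\la=\lambda

\begin{document}

\title{\textbf{A short proof of the joint measurability of optimal transport maps}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the marginals of a mass transportation problem in $\RR^d$ depend measurably on a parameter, and that the optimal plan is unique and induced by a map. A theorem of Fontbona, Gu\'erin and M\'el\'eard states that these maps have a jointly measurable version. We give a short proof from the classical theorems of Prokhorov, Lusin and Weierstrass, without set-valued analysis, selection theorems or disintegration. The version is an explicit limit of polynomials, each chosen by comparing two optimal costs. The argument covers lower semicontinuous costs and loses no null set of parameters.
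\end{abstract}

\section{Introduction}

This note concerns optimal transport maps in $\RR^d$ whose marginals depend measurably on a parameter. Each map is determined only up to a null set, and these null sets move with the parameter. Fontbona, Gu\'erin and M\'el\'eard \cite{FGM} showed that the maps can nevertheless be assembled into one jointly measurable function, and used this to couple martingale measures. Our purpose is to give a simpler proof of their theorem.

\medskip

We keep the notation of \cite{FGM}. The set $\cP(\RR^d)$ of Borel probability measures on $\RR^d$ carries the weak topology, which is metrizable, and the associated Borel $\sigma$-field. The relation $\pi<^\mu_\nu$ means that $\pi\in\cP(\RR^{2d})$ is a transference plan with first marginal $\mu$ and second marginal $\nu$.

Fix a lower semicontinuous cost $c:\RR^{2d}\to[0,\infty]$ (in \cite{FGM} it is finite and continuous), and put
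$$I(\pi):=\int c(x,y)\,\pi(dx,dy),\qquad V(\mu,\nu):=\inf_{\pi<^\mu_\nu}I(\pi).$$
Since $c$ is an increasing limit of bounded continuous functions, $I$ is lower semicontinuous. As in \cite{FGM}, a plan $\pi<^\mu_\nu$ is called \emph{optimal} when $I(\pi)=V(\mu,\nu)<\infty$.

\emph{Assumption $H(\mu,\nu,c)$} of \cite{FGM} has two parts:
\begin{itemize}
\item[a)] every set of Hausdorff dimension at most $d-1$ is $\mu$-negligible;
\item[b)] exactly one plan $\pi<^\mu_\nu$ is optimal, and $\pi(dx,dy)=\mu(dx)\,\delta_{T(x)}(dy)$ for some measurable $T:\RR^d\to\RR^d$, the \emph{optimal transport map}.
\end{itemize}
Only b) will be used. We prove Theorem 1.1 of \cite{FGM} in the following slightly stronger form.

\begin{theo}\label{theo:main}
Let $(E,\Sigma)$ be a measurable space and let $\la\mapsto(\mu_\la,\nu_\la)$ be a measurable function from $E$ to $\cP(\RR^d)^2$. Let $E_0$ be the set of those $\la$ for which $(\mu_\la,\nu_\la)$ satisfies {\rm b)}, with optimal plan $\pi_\la$ and optimal transport map $T_\la$. Then there is a $\Sigma\otimes\cB(\RR^d)$-measurable function $T:E\times\RR^d\to\RR^d$ such that, for every $\la\in E_0$,
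\begin{equation}\label{eq:version}
T(\la,x)=T_\la(x)\quad\text{for $\mu_\la$-almost every }x.
\end{equation}
In particular, let $m$ be a $\sigma$-finite measure on $(E,\Sigma)$ such that $H(\mu_\la,\nu_\la,c)$ holds $m$-almost everywhere. Then \eqref{eq:version} holds for $m$-almost every $\la$, and the maps $T_\la$ have versions for which $(\la,x)\mapsto T_\la(x)$ is measurable for the $m(d\la)\mu_\la(dx)$-completion of $\Sigma\otimes\cB(\RR^d)$.
\end{theo}

The argument of \cite{FGM} starts from a stability theorem for optimal plans and deduces that the support of $\pi_\la$ is a measurable set-valued function of $\la$. It then builds dyadic approximations of $T_\la$ from the supports and identifies their limit in $L^1$.

The shortest earlier route that we know of rests on two general theorems. A selection theorem makes $\la\mapsto\pi_\la$ measurable (see \cite[Corollary 5.22]{Villani2} for continuous costs). A disintegration theorem with a parameter \cite[Corollary 1.26]{Kal} then provides jointly measurable conditional laws, which here are Dirac masses. Bogachev and Malofeev \cite{BM} establish both steps in great generality, and Lavenant and Savar\'e \cite[Proposition 3.4]{LS} use the second to obtain jointly Borel versions of transport maps. The closest work is that of Toneian \cite[Theorem 3.8]{Ton}. He proves that $V$ is lower semicontinuous, uses that the plans induced by maps form a Borel set, applies the Jankov--von Neumann theorem, corrects the selector on a null set, and disintegrates. His result holds for almost every parameter, on Polish spaces and without uniqueness; we do not recover that generality. Of his steps we keep only the first, and we replace the others by a direct construction.

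The proof occupies the next section. We first observe that the optimal cost remains lower semicontinuous when the plans are confined to a closed set $F$. By uniqueness, $\pi_\la$ lies in $F$ exactly when this constraint does not raise the cost. This gives a measurable test of whether a given polynomial is within $2^{-n}$ of $T_\la$ in $\mu_\la$-measure. We take the first rational polynomial that passes the test, and let $n\to\infty$.

The ingredients are classical, and we claim only their combination. The compactness argument is the usual one for the existence of optimal plans \cite[Theorem 4.1]{Villani2}; without the constraint it gives \cite[Lemma 3.1]{Ton}. Comparing constrained and unconstrained values is a familiar device in the study of measurable minimizers (cf.\ \cite{Rie}). Lusin's theorem serves to pass from plans to maps in the stability result \cite[Corollary 5.23]{Villani2}. Fast approximation from a countable family is the standard way to construct measurable modifications of stochastic processes (see \cite{Cohn,OS}).

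\section{Proof of Theorem \ref{theo:main}}

We begin with the constrained problem. For $F\subset\cP(\RR^{2d})$, set
$$V_F(\mu,\nu):=\inf\{I(\pi):\ \pi\in F,\ \pi<^\mu_\nu\},\qquad \inf\emptyset:=+\infty .$$
The choice $F=\cP(\RR^{2d})$ gives $V$.

\begin{lem}\label{lem:lsc}
If $F$ is closed, then $V_F$ is lower semicontinuous on $\cP(\RR^d)^2$, and the infimum defining it is attained whenever it is finite.
\end{lem}

\begin{proof}
Let $r<\infty$ and let $(\mu_k,\nu_k)\to(\mu,\nu)$ with $V_F(\mu_k,\nu_k)\le r$ for all $k$. Choose $\pi_k\in F$ with marginals $\mu_k,\nu_k$ and $I(\pi_k)\le r+1/k$. The convergent sequences $(\mu_k)$ and $(\nu_k)$ are tight. Hence so is $(\pi_k)$, because $\pi_k((K\times K)^c)\le\mu_k(K^c)+\nu_k(K^c)$ for every compact $K\subset\RR^d$. By Prokhorov's theorem, a subsequence converges weakly to some $\pi$. Then $\pi\in F$, $\pi<^\mu_\nu$ and $I(\pi)\le r$. Thus $\{V_F\le r\}$ is closed. For a constant sequence and $r=V_F(\mu,\nu)$, the plan $\pi$ so obtained is a minimizer.
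\end{proof}

\begin{coro}\label{coro:test}
If $F$ is closed, the set
$$A(F):=\{\la\in E:\ V_F(\mu_\la,\nu_\la)=V(\mu_\la,\nu_\la)\}$$
belongs to $\Sigma$. A parameter $\la\in E_0$ lies in $A(F)$ if and only if $\pi_\la\in F$.
\end{coro}

\begin{proof}
By Lemma \ref{lem:lsc}, $V_F$ and $V$ are Borel functions, so $A(F)\in\Sigma$. Let $\la\in E_0$. If $\pi_\la\in F$, both values equal $I(\pi_\la)$. Conversely, if the two values agree, then $V_F(\mu_\la,\nu_\la)$ is finite and is therefore attained by a plan in $F$. That plan is optimal, so it is $\pi_\la$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Enumerate as $f_1,f_2,\dots$ the polynomial maps $\RR^d\to\RR^d$ with rational coefficients. For $j,n\ge1$, the set
$$F_{j,n}:=\Big\{\pi\in\cP(\RR^{2d}):\ \int 1\wedge|y-f_j(x)|\ \pi(dx,dy)\le 2^{-n}\Big\}$$
is closed, since the integrand is bounded and continuous. Let $j_n(\la)$ be the least $j$ such that $\la\in A(F_{j,n})$, or $1$ if there is no such $j$. Define
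$$T(\la,x):=\lim_{n\to\infty}f_{j_n(\la)}(x)$$
where this limit exists in $\RR^d$, and $T(\la,x):=0$ elsewhere. By Corollary \ref{coro:test}, each $j_n$ is a measurable integer-valued function. Hence the functions $(\la,x)\mapsto f_{j_n(\la)}(x)$ are $\Sigma\otimes\cB(\RR^d)$-measurable, and so is $T$.

Now fix $\la\in E_0$. Since $\pi_\la(dx,dy)=\mu_\la(dx)\,\delta_{T_\la(x)}(dy)$, Corollary \ref{coro:test} gives
\begin{equation}\label{eq:test}
\la\in A(F_{j,n})\iff\int 1\wedge|T_\la-f_j|\ d\mu_\la\le2^{-n}.
\end{equation}
For each $n$, some $j$ satisfies the inequality on the right. Indeed, by Lusin's theorem there is a compact set $K$ with $\mu_\la(K^c)\le2^{-n-1}$ such that $T_\la|_K$ is continuous, and by the Stone--Weierstrass theorem some $f_j$ satisfies $|T_\la-f_j|\le2^{-n-1}$ on $K$. The inequality in \eqref{eq:test} therefore holds for $j=j_n(\la)$, and summing over $n$ yields
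$$\int\sum_{n\ge1}1\wedge|T_\la-f_{j_n(\la)}|\ d\mu_\la\le1 .$$
The series is thus finite $\mu_\la$-almost everywhere, so $f_{j_n(\la)}\to T_\la$ $\mu_\la$-almost everywhere. This proves \eqref{eq:version}.

For the last assertion, $E\setminus E_0$ is contained in an $m$-null set $N\in\Sigma$. Take the versions $T_\la:=T(\la,\cdot)$ for $\la\in E_0$. However $T_\la$ is defined for the other parameters, $T_\la(x)$ agrees with $T(\la,x)$ outside the null set $N\times\RR^d$, and so is measurable for the completion.
\end{proof}

The proof is complete. The next two comments concern the statement and the method.

\begin{rem}\leavevmode
\begin{itemize}
\item[i)] The assertion about the completion has to be read, in \cite{FGM} as here, as one about suitable versions. Take $d=1$, the quadratic cost, $E=[0,1]$, $\Sigma=\{\emptyset,E\}$, $m(E)=1$, and $\mu_\la=\nu_\la$ uniform on $[0,1]$. Each $T_\la(x)=x+\1_{\{\la\}}(x)$ is a version of the optimal map. But $\{(\la,x):T_\la(x)\ne x\}$ is the diagonal of $[0,1]^2$. It has inner measure $0$ and outer measure $1$, because every set of $\Sigma\otimes\cB(\RR)$ has the form $E\times B$.

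\item[ii)] We test plans by integrals because, for a general continuous cost, the sections of the support need not be single points, even almost everywhere. Let $\mu$ be uniform on $[0,1]$, let $K\subset[0,1]$ be compact and nowhere dense with $\mu(K)>0$, and let $\nu$ be the image of $\mu$ under $\1_K$. Let $c$ be the distance to $\Gamma:=([0,1]\times\{0\})\cup(K\times\{1\})$. The plan $\pi$ induced by $\1_K$ has zero cost. Any plan between $\mu$ and $\nu$ with zero cost is carried by $\Gamma$, so it gives mass $\nu(\{1\})=\mu(K)$ to $K\times\{1\}$ and none to $K\times\{0\}$; it therefore equals $\pi$. Thus $H(\mu,\nu,c)$ holds. Yet the support of $\pi$ contains both $(x,0)$ and $(x,1)$ for almost every $x\in K$. Identity (3) in the arXiv version of \cite{FGM}, which reads the map off the support, fails for this cost. Theorem \ref{theo:main} shows that the theorem stated there is nevertheless true.
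\end{itemize}
\end{rem}

\section{Application: coupling of martingale measures}

We end by recalling how Theorem \ref{theo:main} yields the coupling that motivated it. The result and its derivation are those of \cite[Theorem 3.1]{FGM}, with the constant from Doob's inequality written out.

On a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\PP)$, let $M$ be a square integrable orthogonal martingale measure on $\RR_+\times\RR^d$ with covariance measure $q_t(da)\,dk_t$, where $k$ is predictable and increasing. Let $q_t$ and $\hat q_t$ be predictable random probability measures with finite second moments. For predictable $g$, write $(g\cdot M)_t:=\int_0^t\!\int g(s,a)\,M(ds,da)$. By \cite[Chapter 2]{Walsh}, this is a square integrable martingale with bracket $\int_0^t\!\int g^2(s,a)\,q_s(da)\,dk_s$, provided the latter has finite expectation.

We take $c(x,y)=|x-y|^2$, so that $V=W_2^2$ is the squared Wasserstein distance. By Brenier's theorem \cite[Theorem 2.12]{Villani1}, condition b) holds whenever $\mu$ and $\nu$ have finite second moments and $\mu$ is absolutely continuous.

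\begin{coro}
Suppose that $q_t$ is absolutely continuous $\PP(d\omega)dk_t(\omega)$-almost everywhere. Then the same filtered space carries an orthogonal martingale measure $\hat M$ with covariance measure $\hat q_t(da)\,dk_t$ such that
$$\EE\sup_{t\le S}\big|(\phi\cdot M)_t-(\phi\cdot\hat M)_t\big|^2\le4\,\EE\int_0^SL_s^2\,W_2^2(q_s,\hat q_s)\,dk_s .$$
Here $S>0$, $L$ is a measurable process, and $\phi$ is any predictable function such that $\phi(s,\cdot)$ is $L_s$-Lipschitz and $\EE\int_0^S\!\int\phi^2(s,a)\,(q_s+\hat q_s)(da)\,dk_s<\infty$.
\end{coro}

\begin{proof}
Apply Theorem \ref{theo:main} to $(q,\hat q)$ on $\Omega\times\RR_+$ with the predictable $\sigma$-field. We obtain a predictable function $T_s(a)$ such that, almost everywhere, $T_s$ sends $q_s$ to $\hat q_s$ at cost $W_2^2(q_s,\hat q_s)$. Set
$$\hat M_t(A):=\int_0^t\!\int\1_A(T_s(a))\,M(ds,da).$$
This is additive in $A$, and $\langle\hat M(A),\hat M(B)\rangle_t=\int_0^t\hat q_s(A\cap B)\,dk_s$. So $\hat M$ is an orthogonal martingale measure with the required covariance. The identity $(\phi\cdot\hat M)_t=\int_0^t\!\int\phi(s,T_s(a))\,M(ds,da)$ holds for simple $\phi$ and extends by isometry. Doob's inequality now bounds the left-hand side of the estimate by
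$$4\,\EE\int_0^S\!\!\int|\phi(s,a)-\phi(s,T_s(a))|^2\,q_s(da)\,dk_s,$$
and the inner integral is at most $L_s^2\,W_2^2(q_s,\hat q_s)$.
\end{proof}

\begin{rem}
The construction of Section 2 involves no measure on the parameter space. The map $T_s$ is therefore a fixed Borel function of $(q_s,\hat q_s)$ and of the point, the same for all choices of $\PP$, $k$ and $M$.
\end{rem}

\end{document}
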